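# How far can added taxa shorten the sequences needed to resolve a deep divergence?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resolving four taxa on long branches of length $L$, around an interior edge of length $l_0$, takes a number of sites that is exponential in $L$. Breaking up the long branches with more taxa helps, but by how much? We answer this for i.i.d. sites under a time-reversible model with positive rates. We assume that the four branches receive the same arrangement of added taxa, and that the method may know this arrangement but not where any taxon lies in it. We find the best accuracy over all arrangements and methods, up to an error that vanishes as the number of sites grows. For $L\ge2$ and $l_0\le1$, the required sequence length has order $\log L+1/l_0$, and insisting on a molecular clock costs nothing. However, a transition appears if, under a clock and for fixed $l_0$, all branches must have length at least $L^{-\alpha}$. Order $\log L$ sites still suffice when $\alpha>1$, while a constant times $L$ sites are necessary when $0\le\alpha<1$.

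## 1. Background

The amount of sequence data needed to infer an evolutionary tree depends strongly on its branch lengths. Fischer and Steel (2009) studied four pendant edges of length $L$ around a short interior edge of length $l_0$. Here the required number of sites grows like $e^{bL}/l_0^2$ for a constant $b>0$. Martyn and Steel (2012) showed that, without a molecular clock, one long branch already forces a bound of this form.

The usual remedy is to add taxa that subdivide the long branches (Graybeal, 1998; Goldman, 1998). Martyn and Steel (2012, Section 4.2) quantified this for the two-state symmetric model. One adds $N$ favourably placed taxa, reconstructs the large tree from order $\log N$ sites (Daskalakis et al., 2011), and then discards the additions. For fixed $l_0$, this uses order $\log L$ sites if the new taxa may sit on short side branches. Under a clock $N$ is exponential in $L$, and it uses order $L$ sites.

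In this paper we ask for the limit of this strategy. Could enough taxa remove the dependence on $L$ altogether? And is the exponential cost of the clock real?

Existing bounds do not decide either question. Later results on whole-tree reconstruction (Roch, 2011; Roch and Sly, 2017) still use order $\log N$ sites, as a counting argument shows they must. Lower bounds based on the decay of ancestral information (Mossel and Steel, 2005) become vacuous when $N$ is unrestricted.

We consider reversible models with positive rates. The four long branches receive the same arrangement of added taxa, which the method may know, but the position of each taxon is unknown. Theorem 3.1 gives the best possible accuracy asymptotically. For fixed $l_0$, it determines the required number of sites up to an additive constant. Under the Jukes–Cantor model, for example, this number is
$$\log_4(L\log L)+O(1).$$
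The answer is the same with or without a clock. Moreover, the costs of the long and short branches now add rather than multiply.

The clocklike trees that achieve this contain very rapid radiations, and Theorem 3.4 shows that very short edges are unavoidable. Under a clock, for fixed $l_0\le1$, the requirement changes from logarithmic to at least linear in $L$ as the shortest permitted branch length passes $1/L$, up to logarithmic factors. On the favourable side, the four taxa are resolved from order $\log\log N$ sites.

Several ingredients are borrowed. Summing an eigenfunction over leaves goes back to Kesten and Stigum (1966), and the eigenfunction we use is the determinant behind the LogDet distance (Steel, 1994). That a large, rapid radiation reveals its root state is well known (Gascuel and Steel, 2014; Fan and Roch, 2018). The difficulty here is that many radiations are pooled, with nothing to say which taxon came from which. Our threshold comes from chance coincidences between sequences, as does the read-length threshold for shotgun assembly (Motahari et al., 2013).

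## 2. Preliminaries

Let $G=\{1,\dots,q\}$ with $q\ge2$. Fix a rate matrix $Q$ on $G$ that has positive off-diagonal entries and is reversible with respect to $\pi$. We scale it so that $\sum_a\pi_a|Q_{aa}|=1$. Sequences have $k$ sites, which evolve independently under the stationary process. We write $P_t=e^{tQ}$, and use the same symbol for the transition matrix on $G^k$. The letters $c,C$ denote positive constants that depend only on $Q$ and may change from line to line.

Put $\gamma=\min\{1,\min_{a\ne b}Q_{ab}/\pi_b\}$. The process can be generated by *resetting* each site at rate $\gamma$ to a fresh draw from $\pi$, with further jumps at rates $Q_{ab}-\gamma\pi_b$. A site that has been reset is independent of its past.

A *design* $D$ is a finite rooted tree with positive edge lengths and one marked leaf, at distance $L$ from the root. The root has degree one and the other non-leaf vertices have degree three. The path from the root to the marked leaf is the *spine*. The design is *clocklike* if all its leaves are at distance $L$ from the root.

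Take an edge of length $l_0$, called the *interior edge*, and attach two copies of $D$ by their roots at each end. Name the marked leaves $1,2,3,4$ uniformly at random. Their unrooted topology $\tau$ is then uniform on $12|34$, $13|24$ and $14|23$. All other leaves are *added taxa*. If $D$ is clocklike, the whole tree obeys a strict molecular clock when rooted at the midpoint of the interior edge. We use identical copies because known differences between them could act as name tags on the four lineages.

The names of the added taxa say nothing about their positions. The data therefore amount to the four named sequences and the *census* $Z$, where $Z(x)$ counts the added taxa with sequence $x\in G^k$. The *accuracy* $A(D)$ is the largest probability with which a method can recover $\tau$ from these data, given $D$, $l_0$ and $Q$. It is nondecreasing in $k$.

### 2.1. Two probabilistic bounds

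The first lemma is from Aldous and Brown (1992, Theorem 1).

**Lemma 2.1.** *Consider a finite, irreducible, reversible continuous-time Markov chain, started at stationarity, with spectral gap $\lambda$. Let $H$ be the hitting time of a nonempty proper subset of states, and let $\mu=\mathbb E H$. Then, for all $t\ge0$,*
$$|\mathbb P(H>t)-e^{-t/\mu}|\le \frac1{\lambda\mu}.$$

The second is standard.

**Lemma 2.2.** *If $Y$ is a sum of independent Bernoulli variables and has variance $s^2>0$, then the total variation distance between $Y$ and $Y+1$ is at most $1/s$.*

*Proof:* The law of $Y$ is unimodal, so the distance equals $\max_j\mathbb P(Y=j)$. For $|\theta|\le\pi$ we have $|\mathbb Ee^{i\theta Y}|\le e^{-2s^2\theta^2/\pi^2}$, and Fourier inversion gives the bound. $\square$

## 3. A general limit on what added taxa can achieve

Define
$$\kappa=\sum_a\pi_a^2,\qquad r=2k\,\kappa^{k-1}\sum_a\pi_a^2|Q_{aa}|.$$
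For the symmetric $q$-state model, $r=2kq^{-k}$.

**Theorem 3.1.** *For all $k$, $L$ and $l_0$, the supremum $A^*$ of $A(D)$ over all designs equals its supremum over clocklike designs. As $k\to\infty$, uniformly in $L>0$ and $l_0>0$,*
$$A^*=\frac13+\left(1-e^{-kl_0}\right)\left(\frac12e^{-2rL}+\frac16e^{-6rL}\right)+o(1).\tag{1}$$

*Consequently, for fixed $\epsilon\in(0,2/3)$, the least $k$ with $A^*\ge1-\epsilon$ has order $\log L+1/l_0$, uniformly over $L\ge2$ and $l_0\le1$. If $l_0$ is also fixed and $L\to\infty$, this least $k$ equals*
$$\frac{\log L+\log\log L}{\log(1/\kappa)}+O(1).$$

The proof uses two lemmas. Let $X_i(t)$ be the sequence at distance $t$ from the root along the spine of taxon $i$. Put $X=(X_1,\dots,X_4)$ and $\nu_t=\sum_i\delta_{X_i(t)}$. The *record* $\mathcal R$ consists of $X(L)$ and $(\nu_t)_{0\le t\le L}$. It resembles a complete, dated fossil record of the four lineages, in which no fossil is assigned to a lineage. The first lemma says that living taxa can supply all of this information about $\tau$, and no more.

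**Lemma 3.2.** *Both suprema in Theorem 3.1 equal the largest probability $A(\mathcal R)$ of recovering $\tau$ from $\mathcal R$.*

*Proof:* Consider a side tree of $D$ that leaves the spine at depth $t$. Given $X$ and $\tau$, its four copies make a contribution to the census whose law depends only on $\nu_t$. Different side trees contribute independently. The data can therefore be simulated from $\mathcal R$, and so $A(D)\le A(\mathcal R)$.

Conversely, fix $0<t_1<\dots<t_J<L$. Allowing multifurcations for the moment, attach $9^jM$ leaves to the spine at depth $t_j$, each by an edge of length $L-t_j$. As $M\to\infty$, the law of large numbers gives
$$Z/M\longrightarrow\sum_j9^j\nu_{t_j}P_{L-t_j}.$$

This limit determines the list $(\nu_{t_j})$. To see this, take two different lists and let $j$ be the largest index at which they differ. Multiplying the difference of their limits by $P_{L-t_j}^{-1}$ gives
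$$\sum_{i\le j}9^i(\nu_{t_i}-\nu'_{t_i})P_{t_j-t_i},$$
whose $\ell^1$ norm is at least $2\cdot9^j-8\sum_{i<j}9^i>0$. There are only finitely many lists, so the true one can be recovered with probability tending to one.

Now take nested sets of times with dense union in $(0,L)$. By right continuity, their lists and $X(L)$ together determine $\mathcal R$. By martingale convergence, the corresponding accuracies tend to $A(\mathcal R)$.

Finally, resolve each multifurcation with very short edges, keeping all leaves at depth $L$. Accuracy is continuous in the edge lengths, so clocklike designs approach $A(\mathcal R)$. $\square$

A lineage can be followed through the record until it coincides with another. For a topology $\sigma$, let $B_\sigma\subset(G^k)^4$ be the set of states in which two taxa separated by $\sigma$ have the same sequence. Call a state a *triple* if at least three of its sequences are equal.

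**Lemma 3.3.** *Start $X$ at $x\notin B_\sigma$, let it run indefinitely, and let $H$ be the hitting time of $B_\sigma$. As $k\to\infty$, uniformly in $x$ and $t\ge0$,*
$$\mathbb P_x(H>t)=e^{-4rt}+o(1),\qquad \mathbb P_x(X(H)\text{ is a triple})=o(1).$$

*Proof:* We first exclude early hits. From any initial states, two independently evolving sites agree at time $t$ with probability at most
$$\max_{a,b}P_t(a,b)\le e^{-\gamma t}+(1-e^{-\gamma t})\max_a\pi_a\le e^{-c\min(t,1)}.$$
If they start in different states, this probability is also at most $Ct$. Hence
$$\mathbb P_x(X(t)\in B_\sigma)\le Ct\,e^{-c(k-1)\min(t,1)},$$
and the expected time spent in $B_\sigma$ during $[0,k+1]$ is $O(k^{-2})$. The total jump rate is at most $Ck$, so a hit by time $k$ contributes at least $c/k$ to this time in conditional expectation. Therefore
$$\mathbb P_x(H\le k)=O(1/k).\tag{2}$$

Next, consider the stationary chain, whose law we denote by $\mathbb P_\pi$. For a given pair $i,j$, it leaves the set $\{X_i=X_j\}$ at mean rate
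$$\sum_{y\in G^k}\Big(\prod_s\pi_{y_s}^2\Big)\,2\sum_s|Q_{y_sy_s}|=r,$$
and so it enters this set at the same rate.

The set $B_\sigma$ is a union of four such sets. Adding their entry rates overcounts only jumps for which two different pairs agree at all $k-1$ unaffected sites. Put $\kappa_3=\sum_a\pi_a^3$, so that $\kappa^2\le\kappa_3<\kappa$. These exceptional jumps have mean rate $O(k\kappa_3^{k-1})=o(r)$, and they include every jump into a triple.

Thus the number $Y$ of entries into $B_\sigma$ during $(0,k]$ has mean $(4+o(1))rk$. Applying (2) at successive exit times gives $\mathbb P_\pi(Y\ge n+1\mid Y\ge n)=O(1/k)$, uniformly in $n\ge1$. Hence $\mathbb P_\pi(Y\ge1)\sim\mathbb E_\pi Y$. Since $\mathbb P_\pi(H=0)\le4\kappa^k=o(rk)$, we obtain
$$\mathbb P_\pi(H\le k)=(4+o(1))rk.\tag{3}$$

This tends to zero, so $\mu=\mathbb E_\pi H\ge k/2$ for large $k$. The spectral gap of $X$ is that of $Q$, and does not depend on $k$. Lemma 2.1 at $t=k$ now shows first that $k/\mu\to0$, and then that $\mathbb P_\pi(H\le k)\sim k/\mu$. By (3), $\mu\sim1/(4r)$. Lemma 2.1 then gives the first assertion for the stationary chain.

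For any fixed $s$, the stationary probability that $X(H)$ is a triple is at most
$$\mathbb P_\pi(H=0)+\mathbb P_\pi(H>s/r)+o(r)\,s/r=e^{-4s}+o(1).$$
Letting $s$ grow gives the second assertion for this chain.

Finally, start from $x$. By (2), with probability $1-o(1)$ there is no hit by time $k$. Because of resets, the law of $X(k)$ is within $4ke^{-\gamma k}$ of stationarity in total variation. Since $rk\to0$, both assertions carry over. $\square$

*Proof of Theorem 3.1:* By Lemma 3.2, $A^*$ is the expected maximum of the posterior law of $\tau$ given $\mathcal R$. We compute this posterior one jump at a time.

Let $p_n$ be the conditional law of $\tau$ given the first $n$ jump times of $X$, the multisets $\nu_t$ up to the $n$th jump, and the labelled state just after that jump. Given this information, the future of $X$ is independent of $\tau$. So the posterior given $\mathcal R$ is the value of $p_n$ at the last jump before $L$. Also, $p_n$ is the conditional expectation of $p_{n-1}$ given the information defining $p_n$.

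The multisets show that the $n$th jump changed one copy of some sequence $y$ into $y'$. The only uncertainty about the previous labelled state is which of the taxa now carrying $y'$ made the jump. The joint law of $(\tau,X)$ is invariant under permutations of the four names. These candidates are therefore equally likely, and the corresponding values of $p_{n-1}$ are permuted versions of one another. We conclude that
$$p_n\text{ is the average of }p_{n-1}\text{ over the permutations of names that fix the current state.}\tag{4}$$

If the two ends of the interior edge have the same sequence, then $p_0$ is uniform, and so is every $p_n$. This event has probability $\theta(l_0)^k$, where $\theta(l)=\sum_a\pi_aP_l(a,a)$ is decreasing and equals $1-l+O(l^2)$. Treating $l_0\le k^{-2/3}$ and $l_0>k^{-2/3}$ separately, we get $\theta(l_0)^k=e^{-kl_0}+o(1)$ uniformly in $l_0$.

Otherwise $p_0$ is the point mass $\mathbf 1_\tau$. We claim that, until a triple occurs, the posterior has the form
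$$\tfrac13+a\left(\mathbf 1_\sigma-\tfrac13\right),\qquad\text{with the current state outside }B_\sigma.\tag{5}$$
This holds initially with $a=1$ and $\sigma=\tau$. While the state remains outside $B_\sigma$, the permutations in (4) fix $\sigma$, and nothing changes.

Suppose the state enters $B_\sigma$ with $X_i=X_j$, and is not a triple. Let $\sigma'$ be the topology that pairs $i$ with $j$. The state then lies outside $B_{\sigma'}$. The permutations in (4) fix $\sigma'$, and half of them exchange the other two topologies. They therefore average $\mathbf 1_\sigma-\frac13$ to $-\frac12(\mathbf 1_{\sigma'}-\frac13)$. Thus (5) persists, with $(\sigma,a)$ replaced by $(\sigma',-a/2)$. Call this event a *switch*.

After $n$ switches, the maximum of (5) is
$$\tfrac13+\tfrac12\,2^{-n}+\tfrac16\,(-2)^{-n}.\tag{6}$$
Fix $n$. By Lemma 3.3 and the strong Markov property, the probability of exactly $n$ switches and no triple by time $L$ is
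$$e^{-4rL}(4rL)^n/n!+o(1),$$
uniformly in $L$. Likewise, a triple precedes the $n$th switch with probability $o(1)$. After $n$ switches the maximum stays within $2^{-n}$ of $1/3$, because averaging cannot increase it. Up to $o(1)$, we may therefore average (6) over a Poisson variable of mean $4rL$. The result is $\frac13+\frac12e^{-2rL}+\frac16e^{-6rL}$, which proves (1).

For large $k$, formula (1) shows that accuracy $1-\epsilon$ requires $kl_0$ to be bounded below and $k\kappa^kL$ to be bounded above. It is attained once the former is large enough and the latter small enough. The remaining claims follow, using monotonicity in $k$ to handle bounded $k$. $\square$

### 3.1. Imposing a minimum branch length

The designs in Lemma 3.2 have arbitrarily short edges, and decoding them uses their exact sizes and ages. We now show how short the edges must be. We also show that order $\log L$ sites can suffice without any knowledge of the design.

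Let $A_f$ be the supremum of $A(D)$ over clocklike designs whose edges all have length at least $f$.

**Theorem 3.4.**

*(i) There are constants $c,C>0$, depending only on $Q$, such that for all $l_0>0$, $0<f\le1$ and $1\le k\le cL$,*
$$A_f\le\tfrac13+Ck\,e^{-cfL}.$$

*(ii) For each $\epsilon>0$ there is a constant $K=K(Q,\epsilon)$ such that $A_f\ge1-\epsilon$ whenever $L\ge2$, $l_0\le1$,*
$$k\ge K\left(\log L+l_0^{-2}\right)\qquad\text{and}\qquad f\le\frac1{Kk^2L}.$$
*This accuracy is attained, on a suitable design, by a method that uses only the data and $Q$.*

*In particular, fix $l_0\le1$ and $\epsilon\in(0,2/3)$, put $f=L^{-\alpha}$, and let $L\to\infty$. The least $k$ with $A_f\ge1-\epsilon$ is at least $cL$ if $0\le\alpha<1$, and has order $\log L$ if $\alpha>1$.*

*Proof of (i):* The idea is that a small tree forgets the interior edge, while a large tree hides the close relatives of the named taxa in the fluctuations of its census.

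It suffices to show that, for each $\tau$, the law of the data is within $Cke^{-cfL}$ in total variation of a law that does not depend on $\tau$. By enlarging $C$, we may assume that $L$ is large and $fL\ge1$. The *age* of a point is its distance from the leaves below it. Let $n$ be the number of points of age 1 in the four copies of $D$.

**Case 1: $n\le e^{\gamma L/2}$.** Consider the $n$ paths from the ends of the interior edge down to these points. With probability at least $1-kne^{-\gamma(L-1)}$, every site is reset on every one of them. On that event, the data do not depend on the sequences at the roots of the four copies. Their law is thus within $Cke^{-\gamma L/2}$ of the law for four independent copies, which does not depend on $\tau$.

**Case 2: $n>e^{\gamma L/2}$.** Put $t=\gamma fL/16$. Let $W$ be the set of added taxa that descend from the four spine points of age $t$. Since the tree is binary and its edges have length at least $f$,
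$$|W|\le4\cdot2^{t/f}\le4e^{\gamma L/16}.$$
Choose one leaf below each point of age 1, and discard those that are named or lie in $W$. The remaining set $V$ has at least $n/2$ elements. Write $Z_V$ for its census.

Given the sequences at age 1, the leaves in $V$ are independent. Each takes any prescribed sequence with probability at least $(\min_{a,b}P_1(a,b))^k$. This is at least $e^{-\gamma L/4}$ if $k\le cL$ and $c$ is small. Put $b=e^{\gamma L/4}/4$. By the Chernoff bound, the event $\mathcal E=\{\min_xZ_V(x)<b\}$ has probability at most $q^ke^{-b/4}$.

Now condition instead on $\mathcal G$, the sequences at all vertices outside $V$. The leaves in $V$ are again independent. Every single-site transition probability along their pendant edges is at least $(1-e^{-\gamma f})\min_a\pi_a\ge cf$.

Let $x$ and $y$ be sequences that differ at one site. Condition further on which leaves of $V$ carry $x$ or $y$, and on the sequences of the others. Then $Z_V(x)$ is a sum of $Z_V(x)+Z_V(y)$ independent Bernoulli variables, with success probabilities in $[cf,1-cf]$. By Lemma 2.2, the total variation distance between $Z_V$ and $Z_V+\delta_x-\delta_y$, given $\mathcal G$, is at most
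$$\Delta=C/\sqrt{fb}+\mathbb P(\mathcal E\mid\mathcal G).$$

Change the sequence of every taxon in $W$ to one fixed sequence, one site at a time. This takes at most $k|W|$ steps, each determined by $\mathcal G$. Total variation distance is invariant under translation, so the triangle inequality shows that the law of the data moves by at most
$$k|W|\,\mathbb E\Delta\le Cke^{\gamma L/16}\left(\sqrt L\,e^{-\gamma L/8}+q^ke^{-b/4}\right)\le Cke^{-cL}.$$

The modified census does not involve the evolution below the four spine points of age $t$. Because of resets on those parts of the spines, the four named sequences are, given this census, within $4ke^{-\gamma t}$ of four independent stationary sequences. The resulting joint law does not depend on $\tau$. As $t=\gamma fL/16$, this proves (i). $\square$

*Proof of (ii):* We may take $f=1/(Kk^2L)$, since $A_f$ can only increase when $f$ decreases. Throughout, $K$ is taken sufficiently large.

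**The statistics.** Divide the sites into $m=\lfloor k/q\rfloor$ blocks of $q$ sites, ignoring any remainder. A block is *full* in a sequence $x$ if it contains every state once. Its *sign* is then the sign of this permutation of $G$. Other blocks have sign zero. Let $F(x)$ be the set of full blocks.

For a set $I$ of blocks, let $\psi_I(x)$ be the product of their signs. Thus $|\psi_I(x)|$ is 1 if $I\subseteq F(x)$, and 0 otherwise.

If a block starts at $(a_1,\dots,a_q)$, its expected sign at time $t$ is $\det(P_t(a_i,j))_{i,j}$. This equals its initial sign times $\det P_t=e^{t\operatorname{tr}Q}$. So, for $|I|=d$,
$$P_t\psi_I=e^{-\Lambda t}\psi_I,\qquad\text{where }\Lambda=-d\operatorname{tr}Q\le Ck.\tag{7}$$

Let $g(t)$ be the probability that a block is full at both ends of a path of length $t$. By reversibility, $g$ is a constant plus a nonzero sum of decaying exponentials with positive coefficients. In particular, $g'<0$. We fix
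$$d=\left\lceil m\,\frac{g(0)+g(1)}2\right\rceil,$$
and consider only sets $I$ of this size.

**The method.**

1. Compute $S(I)=\sum_xZ(x)\psi_I(x)$ for each $I$. Keep the sets with $|S(I)|>\frac13\max_{I'}|S(I')|$.
2. Join two kept sets if they share $d-1$ blocks. Replace each connected component by the union of its sets.
3. Add the sets $F(X_i(L))$ of the four named taxa. Apply single-linkage clustering, with intersection size as the similarity, until two clusters remain. Return the induced split of the named taxa (or any topology, if this split is not two against two).

**The design.** Put $h=L/\lfloor L\rfloor\in[1,2)$ and $M=16^ke^{\Lambda L}$. The spine points at depths $h,2h,\dots,L$ will be called *stations*.

At each station of age $t>0$, attach a complete binary *radiation* with $2^n$ leaves, where $n=\lceil\log_2(Me^{\Lambda t})\rceil$. Its branching vertices lie at distances $f,2f,\dots,nf$ from the station, and its pendant edges have length $t-nf$. Since $nf\le CkLf\le1/2$ and $t\ge1$, this is a clocklike design with no edge shorter than $f$.

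The sizes are chosen to offset the decay in (7), so that all radiations contribute about equally to $S$. Specifically, each has *weight* $w=2^ne^{-\Lambda t}/M\in[1,2)$.

**The noise in one radiation.** Let $x$ be the sequence at its station, and put
$$U(I)=2^{-n}e^{\Lambda t}\sum_{z}\psi_I(z),$$
where $z$ runs over its leaf sequences. Note that $n\ge4k$. Let $U_0(I)$ be the conditional mean of $U(I)$ given the sequences at branching level $4k$, which lies at distance $s=4kf$ from the station. By (7), $U_0(I)$ is $e^{\Lambda s}$ times the average of $\psi_I$ over that level. Each sequence there differs from $x$ with probability at most $ks$. Hence
$$\mathbb E\max_I|U_0(I)-\psi_I(x)|\le e^{\Lambda s}-1+2ks\le Ck^2f.\tag{8}$$

A fraction $2^{-i}$ of the ordered pairs of leaves have their last common ancestor at level $i$. For such a pair, the conditional covariance of the two values of $\psi_I$ is zero if $i\le4k$. Otherwise it is at most $e^{-2\Lambda(t-if)}$, by (7). Since $e^{2\Lambda f}\le4/3$,
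$$\mathbb E\,(U(I)-U_0(I))^2\le\sum_{i>4k}2^{-i}e^{2\Lambda if}+2^{-n}e^{2\Lambda t}\le2\left(\tfrac23\right)^{4k}+16^{-k}\le3\cdot4^{-k}.$$
There are at most $2^k$ sets $I$. Summing over them and using (8) gives
$$\mathbb E\max_I|U(I)-\psi_I(x)|\le Ck^2f+2^{1-k/2}.$$

There are fewer than $4L$ radiations, each of weight less than 2, and $8L(Ck^2f+2^{1-k/2})\le\epsilon/8$. By Markov's inequality, with probability at least $1-\epsilon/2$,
$$\Big|\frac{S(I)}M-\sum_vw_v\psi_I(x_v)\Big|<\frac14\qquad\text{for every }I.\tag{9}$$
Here $v$ runs over the stations that carry radiations, and $x_v$ is the sequence at $v$.

**Separation of the stations.** For stations $v,v'$, possibly equal, define the *overlap* $|F(x_v)\cap F(x_{v'})|/m$. It is an average of $m$ independent indicators with mean $g(\operatorname{dist}(v,v'))$.

Choose a constant $\eta>0$ with $4\eta<g(t)-g(t+1)$ for all $t\in[0,4]$. Choose $\eta'=cl_0$ with $2\eta'<g(2h)-g(2h+l_0)$. By Hoeffding's inequality, outside an event of probability at most
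$$32L^2e^{-2\eta^2m}+12e^{-2\eta'^2m}\le\epsilon/2,$$
every overlap is within $\eta$ of its mean, and the six overlaps among the four oldest stations are within $\eta'$ of theirs. Assume that this holds, together with (9).

Since $h\ge1$ and $m$ is large, each $F(x_v)$ has at least $d$ elements, and any two share at most $d-2$. The sum in (9) thus has at most one nonzero term. It follows that $|S(I)|/M$ lies in $(3/4,9/4)$ if $I\subseteq F(x_v)$ for a station $v$ carrying a radiation, and is below $1/4$ otherwise. So Step 1 keeps exactly the $d$-subsets of these sets $F(x_v)$, and Step 2 recovers the sets themselves.

Consecutive stations on a spine are at distance $h$, and the two oldest stations on the same side of the interior edge are at distance $2h$. These pairs connect all the stations on each side. Stations on opposite sides are at distance $2h+l_0$ if both are oldest, and at distance more than $3h$ otherwise. By the choice of $\eta$ and $\eta'$, each connecting pair has a larger overlap than every pair from opposite sides. Step 3 therefore returns $\tau$, which proves (ii).

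The last assertion of the theorem follows from (i), (ii) and the lower bound in Theorem 3.1. $\square$

## 4. Further extensions and concluding comments

### 4.1. Dropping the clock

The transition in Theorem 3.4 is caused by the clock. For $L\ge3$, replace each radiation in the last proof by one taxon on a pendant edge of length 1, and apply Step 3 directly to the observed sequences. The connecting pairs are now at distance at most $h+2$, or exactly $2h+2$. Pairs from opposite sides are at distance $2h+2+l_0$, or more than $3h+2$.

The same use of Hoeffding's inequality shows that order $\log L+l_0^{-2}$ sites suffice for $l_0\le1$, with no edge of the design shorter than 1. This is essentially the non-clock arrangement of Martyn and Steel (2012). Theorem 3.1 shows that its logarithmic dependence on $L$ is optimal.

### 4.2. Sharpness of the transition

The linear bound in Theorem 3.4 cannot be improved in general. Let $\lambda$ be the spectral gap of $Q$. Roch (2011, Theorem 3) reconstructs a binary tree with $N$ leaves from $O(\log N)$ sites, provided its edge lengths are positive multiples of a fixed number and are at most a constant smaller than $(\log2)/(2\lambda)$.

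Fix $l_0<(\log2)/\lambda$, let $L$ be a multiple of $l_0$, and take the complete binary design with edges of length $l_0/2$. Then $O(L)$ sites suffice. In this case, reconstructing the large tree and pruning it is optimal up to a constant factor for $0<\alpha<1$, and needs exponentially more sites than necessary for $\alpha>1$.

We have not determined the requirement when $f$ lies between the orders $1/(L\log^2L)$ and $(\log L)/L$. In particular, the case $f=1/L$ remains open.

### 4.3. Interpretation

The clocklike designs above are idealized, and are not a practical sampling proposal. For fixed $l_0$ and $k$ of order $\log L$, the design in Theorem 3.4(ii) has $N=e^{\Theta(L\log L)}$ taxa. Thus $k$ has order $\log\log N$, and almost every taxon shares its sequence with exponentially many others. The deepest split is recovered even so.

The lower bounds hold however many taxa are added. They show that, once the long branches are broken up, the remaining obstacle is following each named lineage back to the interior edge. Without restrictions on the design, this fails only when two lineages happen to carry the same sequence at the same time. Under a clock with no very short edges it fails much sooner, because a tree large enough to remember the deep divergence also hides the recent relatives of the four taxa.
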